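# A short proof of the rank estimates for the hierarchical tensor approximation of Sobolev functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short proof of the error, rank, and cost estimates of Gajendran, Harbrecht, and von Rickenbach for the truncated hierarchical tensor decomposition. We consider $L^2$-approximation on $\Omega^d$ with respect to the balanced binary tree, where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $d$ is a power of two. No bivariate rank estimate is quoted. Instead, we treat isotropic and anisotropic Sobolev smoothness by one observation: each row and each column of a matrix of Fourier coefficients contributes at most one to the rank. The resulting bounds for the truncation error in a vertex of the tree are sharp, including the logarithm, up to constants which depend on $\Omega$, $d$, and the smoothness.

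## 1. Introduction

The hierarchical tensor format [9, 10] represents a function of many variables by small tensors which are attached to the vertices of a tree. Its efficiency depends on how fast the ranks grow with the accuracy. Gajendran, Harbrecht, and von Rickenbach [4] studied this question on $\Omega^d$, where $\Omega\subset\mathbb R^n$ and $d=2^m$. Their main result has two parts. First, the squared error of the truncated decomposition is at most the sum of the squared truncation errors in the vertices [4, Theorem 4.3]. Second, for fixed $d$, the accuracy $\varepsilon$ is reached with ranks of order $\varepsilon^{-2^{m-\ell}n/p}$ on level $\ell$ if $f\in H^p(\Omega^d)$. If $f\in H^p_{\rm mix}(\Omega^d)$, ranks of order $\varepsilon^{-n/(2p)}$ suffice on all levels, up to logarithmic factors [4, Section 5].

The difficulty lies in the bivariate estimates behind the second part, which [4] quotes from [7, 8]. The anisotropic one is proven in [8] by constructing sparse tensor product spaces from wavelet bases, invoking their approximation theory, and summing ranks over the levels. For periodic functions, Schneider and Uschmajew [12] rely on Temlyakov's theory of bilinear approximation, see e.g. [14]. The shortest treatment known to us is that of Bachmayr, Nouy, and Schneider [1, Sections 2 and 3] for the unit cube. It quotes Kolmogorov widths in the isotropic case. In the anisotropic case, it quotes a wavelet characterization and an error estimate for hyperbolic crosses, splits the cross into two parts of small rank, and inverts the rank bound by the Lambert function.

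We prove both parts for every bounded Lipschitz domain $\Omega$ and every $p>0$ without these tools. Rather than constructing an approximation and estimating its rank afterwards, we prescribe the rank $R$ and spend it on $R$ complete rows and columns of the matrix of Fourier coefficients. What is left is indexed by a product set, on which the Sobolev weight is evidently large. Each bivariate estimate thus takes a few lines. Apart from basic facts on Sobolev spaces and Fourier series, we use only Stein's extension theorem and the optimality of the singular value decomposition. We also need no regularity of the eigenfunctions, and a geometric series replaces the appendix of [4].

Several ingredients are known. The use of Pythagoras' theorem in Theorem 4.1 is Grasedyck's argument [6], as in [1, 4], and we do not claim to shorten this step. Splitting a hyperbolic cross by rows and columns is the idea of [1, Proposition 3.6], compare also [9, Section 7.6] and [12]. Keeping complete rows and columns is Gordon's blending construction [5] in Fourier coordinates. It is used for the canonical format in [2, Section 4], and an operator-theoretic approach to mixed smoothness is found in [3]. Our contribution is the reduction of all the rank estimates of [4] to this single step. As a by-product, the exponent of the logarithm is half of that in [1, Proposition 3.6] and is optimal. We claim no priority for this exponent in the periodic setting of [12, 14].

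The article is organized in the following way. Section 2 collects the notation and the Fourier expansion, and Section 3 recalls the decomposition. Section 4 contains the two error bounds from which the ranks and the cost are derived in Section 5. Section 6 concludes.

We write $C\lesssim D$, or $D\gtrsim C$, if $C\le cD$ with a constant $c$ that may depend on $\Omega$, $p$, and $d$, but not on the function, the ranks, or the accuracy. If both $C\lesssim D$ and $C\gtrsim D$ hold, we write $C\sim D$.

## 2. Preliminaries

### 2.1. Notation

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $p>0$, and $d=2^m$ with $m\in\mathbb N=\{1,2,\dots\}$. Functions are real-valued, and $\|\cdot\|$ is the norm of $L^2(\Omega^d)$.

The vertices of the balanced binary tree below the root are the pairs $(\ell,k)$ with $1\le\ell\le m$ and $1\le k\le2^\ell$. For a given vertex, we set
$$a:=2^{m-\ell},\qquad b:=d-a\ge a .$$
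The vertex owns the $a$ variables $\boldsymbol x_{\ell,k}=(x_{a(k-1)+1},\dots,x_{ak})$, and $\overline{\boldsymbol x}_{\ell,k}$ collects the other $b$ variables. In the same way, we split a multi-index $\boldsymbol j\in\mathbb N^d$ into its *row* $\boldsymbol j'\in\mathbb N^a$ and its *column* $\boldsymbol j''\in\mathbb N^b$. For multi-indices of any length, we put
$$|\boldsymbol j|_{\rm iso}:=\max_i j_i,\qquad |\boldsymbol j|_{\rm mix}:=\prod_i j_i .$$

### 2.2. Sobolev spaces

The isotropic spaces $H^p$ are the usual ones, defined by interpolation if $p\notin\mathbb N$. The anisotropic space is the Hilbert tensor product
$$H^p_{\rm mix}(\Omega^d):=H^p(\Omega)\otimes\dots\otimes H^p(\Omega).$$
By $H^p_i$ we denote the tensor product whose $i$-th factor is $H^p(\Omega)$ and whose other $d-1$ factors are $L^2(\Omega)$. There holds
$$\|f\|_{H^p_i}\lesssim\|f\|_{H^p(\Omega^d)},\qquad \|f\|_{H^p_i}\lesssim\|f\|_{H^p_{\rm mix}(\Omega^d)}.\tag{2.1}$$
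The first bound follows from Fubini's theorem for integer $p$ and by interpolation otherwise. The second is due to $H^p(\Omega)\subset L^2(\Omega)$.

### 2.3. Singular value decomposition

In each vertex, a given $f\in L^2(\Omega^d)$ has a singular value decomposition
$$f(\boldsymbol x)=\sum_{\alpha=1}^\infty\sqrt{\lambda_{\ell,k}(\alpha)}\,\varphi_{\ell,k}(\alpha,\boldsymbol x_{\ell,k})\,\psi_{\ell,k}(\alpha,\overline{\boldsymbol x}_{\ell,k})$$
with nonincreasing $\lambda_{\ell,k}(\alpha)\ge0$ and orthonormal systems $\{\varphi_{\ell,k}(\alpha)\}$ and $\{\psi_{\ell,k}(\alpha)\}$. The two vertices of level one share one decomposition, so that $\varphi_{1,2}=\psi_{1,1}$. Let $P^R_{\ell,k}$ be the orthogonal projection in $L^2(\Omega^d)$ which acts on the variables $\boldsymbol x_{\ell,k}$ only and projects there onto the span of $\varphi_{\ell,k}(1),\dots,\varphi_{\ell,k}(R)$.

A function has *rank at most $R$* in the vertex if it is a sum of at most $R$ products $u(\boldsymbol x_{\ell,k})v(\overline{\boldsymbol x}_{\ell,k})$ of $L^2$-functions. Schmidt's theorem [11] states that
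$$\|(I-P^R_{\ell,k})f\|^2=\sum_{\alpha>R}\lambda_{\ell,k}(\alpha)=\min\big\{\|f-g\|^2: g\text{ has rank at most }R\big\}.\tag{2.2}$$

### 2.4. Fourier expansion

Fix an open cube $D\supset\overline\Omega$. Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(D)$, ordered by the length of the frequency vectors $\xi_j$. A ball of radius $\rho\ge1$ around the origin contains $\sim\rho^n$ points of $\mathbb Z^n$, whence $1+|\xi_j|\sim j^{1/n}$. The periodic Sobolev norm of order $q$ of $\sum_jc_je_j$ is therefore equivalent to $(\sum_jj^{2q/n}c_j^2)^{1/2}$. We write $e_{\boldsymbol j}:=e_{j_1}\otimes e_{j_2}\otimes\cdots$.

**Lemma 2.1.** *Every $f\in L^2(\Omega^d)$ is the restriction of a function $\sum_{\boldsymbol j\in\mathbb N^d}c_{\boldsymbol j}e_{\boldsymbol j}\in L^2(D^d)$ such that*
$$\sum_{\boldsymbol j}|\boldsymbol j|_{\rm iso}^{2p/n}c_{\boldsymbol j}^2\lesssim\|f\|^2_{H^p(\Omega^d)},\qquad \sum_{\boldsymbol j}|\boldsymbol j|_{\rm mix}^{2p/n}c_{\boldsymbol j}^2\lesssim\|f\|^2_{H^p_{\rm mix}(\Omega^d)},\tag{2.3}$$
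*whenever the respective right-hand side is finite.*

*Proof.* By Stein's theorem [13, Chapter VI, Theorem 5], there is one linear extension operator which is bounded from $H^q(\Omega)$ to $H^q(\mathbb R^n)$ for all integers $q\ge0$. By interpolation, it is also bounded for $q=p$. We multiply it by a function in $C_0^\infty(D)$ which equals one on $\Omega$. This gives an extension operator $E$ which is bounded from $H^q(\Omega)$ to the periodic Sobolev space of order $q$ on $D$ for $q\in\{0,p\}$.

Let $c_{\boldsymbol j}$ be the Fourier coefficients of the extension $(E\otimes\dots\otimes E)f$ of $f$. Since tensor products of bounded Hilbert space operators are bounded, we have
$$\sum_{\boldsymbol j}\big(j_1^{q_1}\cdots j_d^{q_d}\big)^{2/n}c_{\boldsymbol j}^2\lesssim\|f\|^2_{H^{q_1}(\Omega)\otimes\dots\otimes H^{q_d}(\Omega)},\qquad q_1,\dots,q_d\in\{0,p\}.$$
The choice $q_1=\dots=q_d=p$ gives the second estimate. For the first, take $q_i=p$ and all other orders zero, use (2.1), and sum over $i$. $\square$

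## 3. Hierarchical tensor decomposition

Let ranks $R_1,\dots,R_m\in\mathbb N$ be given. The construction starts with
$$f_1:=P^{R_1}_{1,1}f=\sum_{\alpha\le R_1}\sqrt{\lambda_{1,1}(\alpha)}\,\varphi_{1,1}(\alpha)\otimes\varphi_{1,2}(\alpha).$$
Suppose that $\ell<m$ and that $f_\ell$ is a linear combination of products $\varphi_{\ell,1}(\alpha_1)\otimes\dots\otimes\varphi_{\ell,2^\ell}(\alpha_{2^\ell})$. Then $f_{\ell+1}$ is obtained by substituting, in every factor,
$$\varphi_{\ell,k}(\alpha)\ \longmapsto\sum_{\alpha',\alpha''\le R_{\ell+1}}\beta_{\ell,k}(\alpha,\alpha',\alpha'')\,\varphi_{\ell+1,2k-1}(\alpha')\otimes\varphi_{\ell+1,2k}(\alpha'').\tag{3.1}$$
Here, the core tensor is
$$\beta_{\ell,k}(\alpha,\alpha',\alpha''):=\big(\varphi_{\ell,k}(\alpha),\,\varphi_{\ell+1,2k-1}(\alpha')\otimes\varphi_{\ell+1,2k}(\alpha'')\big)_{L^2}.$$
The *truncated hierarchical tensor decomposition* is $f^{HT}:=f_m$. Multiplied out, it is the nested sum $f^{HT}_{R_1,\dots,R_m}$ of [4, Section 3]. It has rank at most $R_\ell$ in each vertex of level $\ell$. Its singular values in the root and its core tensors comprise
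$$\operatorname{cost}:=R_1+\sum_{\ell=1}^{m-1}2^\ell R_\ell R_{\ell+1}^2\tag{3.2}$$
coefficients. The functions in the leaves are considered in Subsection 5.3.

## 4. Error analysis

We first reduce the error to the vertices. The following is [4, Theorem 4.3], with the first level counted only once.

**Theorem 4.1.** *For all $f\in L^2(\Omega^d)$ and all ranks, there holds*
$$\|f-f^{HT}\|^2\le\sum_{(\ell,k)\ne(1,2)}\big\|(I-P^{R_\ell}_{\ell,k})f\big\|^2 .$$
*In particular, the error is at most $\sqrt{2d-3}\,\varepsilon$ if each norm on the right is at most $\varepsilon$.*

*Proof.* The substitution (3.1) is the orthogonal projection onto the span of the products which appear in it. It thus applies $P^{R_{\ell+1}}_{\ell+1,2k-1}P^{R_{\ell+1}}_{\ell+1,2k}$. Hence, $f^{HT}$ arises from $f$ by applying the $2d-3$ projections in the sum one after another. If an orthogonal projection $P$ is applied to the current approximation $g$, then
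$$\|f-Pg\|^2=\|(I-P)f\|^2+\|P(f-g)\|^2\le\|(I-P)f\|^2+\|f-g\|^2 .\tag{4.1}$$
Starting from $g=f$, the claim follows. $\square$

The next lemma replaces the bivariate approximation theory. We fix a vertex $(\ell,k)$ and use the coefficients from Lemma 2.1.

**Lemma 4.2.** *If $A\subset\mathbb N^a$ and $B\subset\mathbb N^b$ satisfy $\#A+\#B\le R$, then*
$$\|(I-P^R_{\ell,k})f\|^2\le\sum_{\boldsymbol j'\notin A,\ \boldsymbol j''\notin B}c_{\boldsymbol j}^2 .$$

*Proof.* The rows in $A$ and the columns in $B$ add up to
$$g=\sum_{\boldsymbol j'\in A}e_{\boldsymbol j'}\otimes\Big(\sum_{\boldsymbol j''}c_{\boldsymbol j}e_{\boldsymbol j''}\Big)+\sum_{\boldsymbol j''\in B}\Big(\sum_{\boldsymbol j'\notin A}c_{\boldsymbol j}e_{\boldsymbol j'}\Big)\otimes e_{\boldsymbol j''},$$
whose restriction to $\Omega^d$ has rank at most $R$. The difference $f-g$ is the restriction of the remaining Fourier series, and restriction does not increase the $L^2$-norm. Parseval's identity and (2.2) yield the assertion. $\square$

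## 5. Cost complexity

### 5.1. Ranks for isotropic smoothness

Here, we spend the whole rank on rows.

**Theorem 5.1.** *Let $f\in H^p(\Omega^d)$. For every vertex and every $R\in\mathbb N$, there holds*
$$\|(I-P^R_{\ell,k})f\|\lesssim R^{-2^{\ell-m}p/n}\|f\|_{H^p(\Omega^d)}.\tag{5.1}$$
*For $0<\varepsilon<1/2$, the ranks $R_\ell=R^{2^{m-\ell}}$ with $R=\lceil\varepsilon^{-n/p}\rceil$ give*
$$\|f-f^{HT}\|\lesssim\varepsilon\|f\|_{H^p(\Omega^d)},\qquad \operatorname{cost}\le5R^d .$$

*Proof.* Take $A=\{\boldsymbol j':|\boldsymbol j'|_{\rm iso}\le R^{1/a}\}$ and $B=\emptyset$, so that $\#A\le R$. All indices which remain in Lemma 4.2 satisfy $|\boldsymbol j|_{\rm iso}>R^{1/a}$. As $1/a=2^{\ell-m}$, estimate (5.1) follows from (2.3). Theorem 4.1 then gives the error bound.

The terms of the sum in (3.2) are $2^\ell R^{2^{m-\ell+1}}$. The first one is $2R^d$. Since $R\ge2$, each further one is at most half of its predecessor. Therefore, $\operatorname{cost}\le R^{d/2}+4R^d\le5R^d$. $\square$

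### 5.2. Ranks for anisotropic smoothness

Now, we spend half of the rank on rows and half of it on columns. This is what doubles the rate.

**Theorem 5.2.** *Let $f\in H^p_{\rm mix}(\Omega^d)$. For every vertex and every $R\in\mathbb N$, there holds*
$$\|(I-P^R_{\ell,k})f\|\lesssim R^{-2p/n}(1+\log R)^{(d-2)p/n}\|f\|_{H^p_{\rm mix}(\Omega^d)}.\tag{5.2}$$
*For $0<\varepsilon<1/2$, the ranks $R_1=\dots=R_m=R$ with $R=\lceil\varepsilon^{-n/(2p)}|\log\varepsilon|^{(d-2)/2}\rceil$ give*
$$\|f-f^{HT}\|\lesssim\varepsilon\|f\|_{H^p_{\rm mix}(\Omega^d)},\qquad \operatorname{cost}\le dR^3 .$$

*Proof.* Put $L:=1+\log R$. For $0<T\le R$, counting the possible values of the first entry gives the classical divisor bound
$$\#\{\boldsymbol j'\in\mathbb N^a:|\boldsymbol j'|_{\rm mix}\le T\}\le\sum_{j_2,\dots,j_a\le R}\frac{T}{j_2\cdots j_a}\le TL^{a-1},$$
and likewise with $b$ instead of $a$. Each of the sets
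$$A=\Big\{\boldsymbol j':|\boldsymbol j'|_{\rm mix}\le\frac{R}{2L^{a-1}}\Big\},\qquad B=\Big\{\boldsymbol j'':|\boldsymbol j''|_{\rm mix}\le\frac{R}{2L^{b-1}}\Big\}$$
has thus at most $R/2$ elements. All indices which remain in Lemma 4.2 satisfy
$$|\boldsymbol j|_{\rm mix}=|\boldsymbol j'|_{\rm mix}\,|\boldsymbol j''|_{\rm mix}>\frac{R^2}{4L^{d-2}},$$
so that (5.2) follows from (2.3).

For the stated choice of $R$, we have $L\lesssim|\log\varepsilon|$, and Theorem 4.1 gives the error bound. Finally, (3.2) equals $R+(d-2)R^3\le dR^3$. $\square$

Note that [4, Section 5.2] prints $R\sim\varepsilon^{-2n/p}$, although the estimate used there leads to the exponent $-n/(2p)$. By (5.2), the larger printed rank suffices as well.

### 5.3. Discretization of the eigenfunctions

As in [4, Section 5.3], consider finite element spaces $V_h\subset L^2(\Omega)$ of order $r$ and dimension $N_h$. We assume that the $L^2$-orthogonal projections $Q_h$ onto $V_h$ satisfy, uniformly in $h$, the usual estimate
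$$\|(I-Q_h)u\|_{L^2(\Omega)}\lesssim N_h^{-\min\{p,r\}/n}\|u\|_{H^p(\Omega)}.\tag{5.3}$$
Let $f_h^{HT}$ be obtained from $f^{HT}$ by replacing each $\varphi_{m,k}(\alpha)$ by $Q_h\varphi_{m,k}(\alpha)$. The leaves then require $dR_mN_h$ coefficients. Following [1, Proposition 2.7], we regard this replacement as one more level of the tree.

**Corollary 5.3.** *Assume (5.3) and $N_h\gtrsim\varepsilon^{-n/\min\{p,r\}}$. Then the bounds on $\|f-f^{HT}\|$ in Theorems 5.1 and 5.2 hold also for $\|f-f_h^{HT}\|$, with constants which depend in addition on those in these two assumptions.*

*Proof.* Let $Q_{h,i}$ be $Q_h$ acting on the variable $x_i$. Since $f_h^{HT}=Q_{h,1}\cdots Q_{h,d}f^{HT}$, inequality (4.1) yields
$$\|f-f_h^{HT}\|^2\le\|f-f^{HT}\|^2+\sum_{i=1}^d\|(I-Q_{h,i})f\|^2 .$$
By (5.3), we have $\|(I-Q_{h,i})f\|\lesssim\varepsilon\|f\|_{H^p_i}$. It remains to apply (2.1). $\square$

### 5.4. Sharpness

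The proof of the estimates of [4] is now complete. We add that the growth of the ranks cannot be avoided, using the standard device of a function with many equal singular values.

**Proposition 5.4.** *For every vertex and every $R\in\mathbb N$, each of (5.1) and (5.2) holds with $\gtrsim$ in place of $\lesssim$ for a suitable nonzero $f\in C_0^\infty(\Omega^d)$.*

*Proof.* Choose a closed cube $K\subset\Omega$ of side length $\delta$ and a function $\eta\in C_0^\infty(\Omega)$ with $\eta=1$ on $K$. Set
$$\chi:=\eta\Big(\sum_{z\in\delta\mathbb Z^n}\eta(\cdot+z)^2\Big)^{-1/2},$$
so that the $\delta$-periodization of $\chi^2$ equals one. Let $\{\tilde e_j\}$ be the trigonometric orthonormal basis of $L^2(K)$, extended periodically and ordered as in Subsection 2.4. Then the functions $w_j:=\chi\tilde e_j$ are orthonormal in $L^2(\Omega)$.

Let $J\subset\mathbb N^d$ consist of $2R$ indices with pairwise distinct rows and pairwise distinct columns, and put
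$$f:=\sum_{\boldsymbol j\in J}w_{j_1}\otimes\dots\otimes w_{j_d}.$$
This function has $2R$ nonzero singular values, all equal to one. Hence, $\|(I-P^R_{\ell,k})f\|=\sqrt R$. Multiplication by $\chi\otimes\dots\otimes\chi$ maps the periodic Sobolev spaces boundedly into those on $\Omega^d$, which implies
$$\|f\|_{H^p(\Omega^d)}\lesssim\sqrt R\,\max_{\boldsymbol j\in J}|\boldsymbol j|_{\rm iso}^{p/n},\qquad \|f\|_{H^p_{\rm mix}(\Omega^d)}\lesssim\sqrt R\,\max_{\boldsymbol j\in J}|\boldsymbol j|_{\rm mix}^{p/n}.$$

Since $b\ge a$, we can choose $J$ such that all entries are at most $\lceil(2R)^{1/a}\rceil$. This reverses (5.1).

For (5.2), observe that for $T\ge1$
$$\#\{\boldsymbol j'\in\mathbb N^a:|\boldsymbol j'|_{\rm mix}\le T\}\ge\sum_{j_2,\dots,j_a\le T^{1/a}}\Big\lfloor\frac{T}{j_2\cdots j_a}\Big\rfloor\gtrsim T(1+\log T)^{a-1}.$$
Take $T=CR/L^{a-1}$ with $L=1+\log R$. If $C$ is large enough, depending on $d$ only, then $T\ge\sqrt R$ and thus $1+\log T\ge L/2$. After enlarging $C$ once more, the set contains at least $2R$ rows. The same argument applies to the columns, with $b$ instead of $a$. We can therefore choose $J$ with $|\boldsymbol j|_{\rm mix}\lesssim R^2/L^{d-2}$ for all $\boldsymbol j\in J$, which reverses (5.2). $\square$

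In view of (2.2), these lower bounds apply to every approximation of rank at most $R$ in the vertex. In particular, the accuracy $\varepsilon$ on the whole unit ball of $H^p(\Omega^d)$ requires $R_\ell\gtrsim\varepsilon^{-2^{m-\ell}n/p}$.

## 6. Conclusion

We have derived the error, rank, and cost estimates of [4] from Pythagoras' theorem and one bound for rows and columns of Fourier coefficients. Keeping only rows gives the isotropic ranks, which are squared from one level to the next towards the root. Keeping rows and columns gives the anisotropic ranks, whose algebraic rate depends neither on the level nor on $d$. As in [4], the constants and the power of the logarithm do depend on $d$. Proposition 5.4 shows that this power cannot be lowered.

## References

1. M. Bachmayr, A. Nouy, and R. Schneider, *Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions*, Pure Appl. Funct. Anal. **8** (2023), 405–428. Numbering as in arXiv:2112.01474.
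2. D. Bazarkhanov and V. Temlyakov, *Nonlinear tensor product approximation of functions*, arXiv:1409.1403 (2014).
3. J. Delgado and M. Ruzhansky, *Schatten classes on compact manifolds: Kernel conditions*, arXiv:1403.6158 (2014).
4. E. Gajendran, H. Harbrecht, and R. von Rickenbach, *Hierarchical tensor approximation of high-dimensional functions of isotropic and anisotropic Sobolev smoothness*, Preprint 2024-02, Fachbereich Mathematik, Universität Basel, 2024.
5. W. J. Gordon, *Blending-function methods of bivariate and multivariate interpolation and approximation*, SIAM J. Numer. Anal. **8** (1971), 158–177.
6. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. **31** (2010), 2029–2054.
7. M. Griebel and H. Harbrecht, *Singular value decomposition versus sparse grids: Refined complexity estimates*, IMA J. Numer. Anal. **39** (2019), 1652–1671.
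8. M. Griebel, H. Harbrecht, and R. Schneider, *Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness*, Math. Comp. **92** (2023), 1729–1746.
9. W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, Springer, Berlin-Heidelberg, 2012.
10. W. Hackbusch and S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl. **15** (2009), 706–722.
11. E. Schmidt, *Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. Teil*, Math. Ann. **63** (1907), 433–476.
12. R. Schneider and A. Uschmajew, *Approximation rates for the hierarchical tensor format in periodic Sobolev spaces*, J. Complexity **30** (2014), 56–71.
13. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.
14. V. N. Temlyakov, *Estimates of best bilinear approximations of functions and approximation numbers of integral operators*, Math. Notes **51** (1992), 510–517.
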